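# Censored Quantile Random Forests without Honesty: Cyclic Splitting and Simultaneous Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with random forests usually requires honesty: responses that choose the splits may not be used in the leaves. We show that a symmetry of the splitting rule can replace it. A right censored response can be regarded as a point on a circle. Suppose that each node picks among a bounded number of random cuts by a criterion that depends only on the cyclic order of its responses, such as Watson's statistic. Then the integrated bias decays polynomially, even when a leaf holds one observation that influenced every split above it. We also show that, whatever the splitting rule, the Hájek projection of a distribution-valued tree cannot degenerate. This gives a Gaussian process approximation for subsampled quantile regression forests and random survival forests, with finitely many trees and subsamples as large as $n/\mathrm{polylog}(n)$. Together the two results yield asymptotically exact simultaneous confidence bands for the true conditional quantile process, under covariate-dependent censoring, at all but a vanishing fraction of test points.

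## 1 Introduction

The conditional quantile process of a time to event shows how features act on early, typical and late failures. Random forests are attractive for estimating it because they require neither linearity nor proportional hazards (Meinshausen, 2006; Ishwaran et al., 2008; Li and Bradic, 2020). To draw conclusions from an estimated curve, however, one needs a band that covers the true curve with known probability.

Zhou and Peng (2024) took a step in this direction. They represented their Global Censored Quantile Random Forest (GCQRF) as a randomized incomplete infinite degree U-process and proved a functional central limit theorem, extending Heilig and Nolan (2001), Mentch and Hooker (2016) and Peng et al. (2022). Their theorem assumes a lower bound on the variance of the first order projection of the tree. That assumption is not verified for greedy trees, and it forces the subsample size to be $o(n^{1/3})$. The limit is also centered at the mean tree prediction. Consistency and variance estimation were left open.

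The established remedy is honesty. Wager and Athey (2018) use it twice, once to bound the projection variance from below and once to bound the bias. Their approach underlies inference for generalized, causal survival and distributional forests (Athey et al., 2019; Cui et al., 2023; Näf et al., 2023). Ritzwoller and Syrgkanis (2026) linearize high dimensional U-statistics of nearly linear degree, but their Gaussian approximation takes a lower bound on the projection variance as input.

Less is known without honesty. Neumeyer et al. (2025) construct bands for forests whose splits ignore the data. Bladt and Lemvig (2026) obtain bands for multi-state forests when the features take finitely many values. Formentini et al. (2022) propose bands for the mean of a survival forest and leave the underlying Gaussian approximation unproved. Concentration over all possible leaves gives consistency when leaves are large (Wager and Walther, 2015; Cui et al., 2022), but it bounds the bias only at the noise level of one tree, which exceeds that of the forest. With small leaves the bias of an adaptive forest can persist in the limit (Chetverikov et al., 2026).

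In this paper we remove both uses of honesty.

1. For an arbitrary splitting rule and at every test point, the projection variance of a distribution-valued tree is within logarithmic factors of its largest possible order at most response values (Theorem 1). A Gaussian approximation and exact bands around the mean follow (Theorem 2).
2. If the rule sees the responses only through their cyclic order and has a bounded amount of choice at each node, the integrated bias is polynomially small (Theorem 3). No symmetry of the response distribution is assumed. Dependence on ranks alone is not enough (Proposition 1).
3. For such forests, a band computed without additional trees covers the true conditional quantile process with asymptotically exact probability (Theorem 4).

To our knowledge, these are the first such bands for forests with continuous features and bounded leaves in which the same responses choose every split and make the prediction. The closest use of symmetry that we know is Lemma C.2 of Chetverikov et al. (2026). It shows that a one-dimensional regression forest is unbiased when the regression function is constant and the errors are symmetric.

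Section 2 describes the method and Section 3 gives preliminaries. Section 4 states the results and Section 5 discusses their limits. The remaining proofs are in the supplement that follows the references.

## 2 Cyclic Censored Quantile Random Forest

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,Y,\delta)$, where $X\in(0,1]^p$ has law $P_X$. Here $Y=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$, for a positive event time $T$ and a positive censoring time $T^c$. The target is
$$Q(\tau|x)=\inf\{t:\Pr(T\le t\mid X=x)\ge\tau\},\qquad \tau\in[\tau_L,\tau_U],\quad 0<\tau_L<\tau_U<1 .$$

Encode the response as the signed time $W=(2\delta-1)Y$ and put $H(w|x)=\Pr(W\le w\mid X=x)$. Joining the two ends of the real line gives a circle, with event times on one half and censoring times on the other. The *cyclic order* of a set of responses is their ranking, taken up to a cyclic shift of the ranks.

Let $n_A$ be the number of subsample points in a rectangle $A$. A *split* $\chi$ of $A$ consists of a feature and one of the $n_A-1$ gaps between its consecutive values in $A$. The cut is made at the midpoint of the gap. Denote the children by $A_1,A_2$ and the empirical distribution functions of $W$ in them by $F_1,F_2$. The two-sample statistic of Watson (1962) is
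$$\frac{n_{A_1}n_{A_2}}{n_A^2}\ \min_{a\in\mathbb R}\sum_{X_i\in A}\{F_1(W_i)-F_2(W_i)-a\}^2. \tag{1}$$
A cyclic shift of the ranks adds the same constant to every $F_1(W_i)-F_2(W_i)$. Hence (1) depends on the responses only through their cyclic order.

We identify distribution functions with measures and write $\bar F(t)=F(\{w:|w|\ge t\})$. Following Beran (1981), a distribution $F$ for $W$ is converted into a cumulative hazard and quantiles for $T$ by
$$\Lambda_F(t)=\int_{(0,t]}\frac{dF}{\bar F},\qquad Q_F(\tau)=\inf\{t:\Lambda_F(t)\ge-\log(1-\tau)\}. \tag{2}$$

**Algorithm 1.** The inputs are a test point $x$, a subsample size $s$, a number of trees $B$, a leaf size $k$, a number of candidates $K_0$, and a number of blocks $m\ge2$ dividing $n$ and $B$.

1. Divide the data into $m$ equal blocks. From each block draw $B/m$ independent subsamples of size $s$, each without replacement.
2. Grow a tree on each subsample. At every node with more than $k$ points, draw $K_0$ splits independently and uniformly, and use the first that maximizes (1).
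3. Each tree returns the empirical distribution of $W$ in the leaf containing $x$. Let $\widehat H_j$ be the average over block $j$, and let $\widehat H$ be the average over all trees.
4. Put $\widehat Q=Q_{\widehat H}$ and $\widehat Q_j=Q_{\widehat H_j}$.
5. Fix an orthogonal matrix $(e_{lj})$, $0\le l<m$, $1\le j\le m$, with $e_{0j}=m^{-1/2}$. Report the band $\widehat Q(\tau)\pm\widehat c$, where
$$\widehat c=\max_{1\le l<m}\ \sup_{\tau\in[\tau_L,\tau_U]}\Big|m^{-1/2}\sum_{j=1}^m e_{lj}\widehat Q_j(\tau)\Big| .$$
If any estimate is infinite, report the whole line.

The nominal level is $1-1/m$, so $m=20$ gives a 95% band. The blocks serve only to calibrate the band, as in batching methods (Ibragimov and Müller, 2010). Within each tree, every response is used both for splitting and for prediction. Random candidate cuts go back to Geurts et al. (2006).

Unlike GCQRF, the algorithm averages distributions and then takes quantiles. Small leaves require this order, since a leaf with one observation has a constant quantile function.

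## 3 Preliminaries

Throughout, $p$, $k$ and $m$ are fixed and $s=s_n\to\infty$. We write
$$\ell=\log s,\qquad M=\min(n/s,B),\qquad r_n=M^{-3/5}\sqrt{\log M}.$$
The supremum norm is $\|\cdot\|$. Positive constants $c,C$ do not depend on $n$, $s$ or $B$, and inequalities are asserted for large $n$.

### 3.1 Leaf Kernels and Their U-Processes

Consider any tree grown on $Z_1,\dots,Z_s$ with independent randomization, and let $R(x)$ be its leaf containing $x$. We let the randomization include a random ordering of the subsample, so the construction is symmetric. A *leaf kernel* is a function
$$h(w)=\sum_{i=1}^s a_i1\{W_i\le w\},\qquad a_i\ge0,\quad \sum_i a_i\le1,\quad a_i=0\ \text{ if } X_i\notin R(x).$$
The weights may depend on all the features and responses of the subsample.

*Equal weights*, $a_i=1/n_{R(x)}$ in the leaf, give the kernel of Algorithm 1 and of a quantile regression forest. Taking $a_i=\delta_i/(k\cdot\#\{j:X_j\in R(x),\,Y_j\ge Y_i\})$ in a leaf with at most $k$ events gives its Nelson–Aalen estimator divided by $k$. Up to this constant, that is the kernel of a random survival forest.

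For any leaf kernel, define $\widehat H_j$ and $\widehat H$ by the averaging in Algorithm 1. The case $m=1$ is the ordinary subsampled forest. Put
$$\theta(w)=\theta(w|x)=Eh(w),\qquad g(z;w)=E\{h(w)\mid Z_1=z\}-\theta(w).$$
Let $\zeta_1$ and $\zeta_s$ be the covariance functions of $g(Z;\cdot)$ and $h$. Let $G$ be a centered Gaussian process with covariance
$$\frac{s^2}{n}\zeta_1+\frac1B\zeta_s .$$
For an interval $I$, we write $h(I)$, $g(z;I)$ and $G(I)$ for increments. The variance of a Hájek projection is at most that of the statistic. Hence, for a finite union of intervals $I$,
$$\frac{sE\,g(Z;I)^2}{M}\le \operatorname{Var}G(I)\le\frac{2\operatorname{Var}h(I)}{M}\le\frac{\min\{1,2\theta(I)\}}{M}. \tag{3}$$

### 3.2 Localization of Leaves

**Assumption 1 (Design).** $X$ has a density bounded above and away from zero on $(0,1]^p$, and $W$ has a continuous distribution.

As in the potential nearest neighbor argument of Lin and Jeon (2006), a rectangle of volume at most $t$ that contains $x$ lies in the nonrandom set
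$$\mathcal C(x,t)=\Big\{x':\prod_{j=1}^p|x'_j-x_j|\le t\Big\}.$$

**Lemma 1.** Under Assumption 1, $P_X\{\mathcal C(x,t)\}\le Ct\ell^{p-1}$ for $t\ge1/s$. There are a constant $C_0$ and an event $\mathcal E$, determined by $X_1,\dots,X_s$, with $\Pr(\mathcal E^c)\le s^{-2}$, on which every axis-parallel rectangle $A$ satisfies
$$\tfrac12 sP_X(A)-C_0\ell\le n_A\le 2sP_X(A)+C_0\ell. \tag{4}$$
With probability at least $1-s^{-2}$, the same bounds hold for the numbers of uncensored points, with $\Pr(X\in A,\delta=1)$ in place of $P_X(A)$.

*Proof.* For $t\le1$, the set $\{y\in[0,1]^p:\prod_j y_j\le t\}$ has volume $t\sum_{j=0}^{p-1}\log^j(1/t)/j!$. This gives the first claim.

For a Vapnik–Chervonenkis class, with probability at least $1-s^{-2}$, the empirical and true probabilities $\widehat P,P$ of all its sets satisfy $|\widehat P-P|\le C\{\max(\widehat P,P)\ell/s\}^{1/2}$ (Boucheron et al., 2005, Theorem 5.1). Applying this to the sets $A$ and $A\times\{\delta=1\}$ gives the other claims. ∎

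## 4 Theoretical Studies

### 4.1 Asymptotics under Arbitrary Splitting Rules

In this subsection nothing is assumed about how splits are chosen. Exhaustive search with the CART criterion, the log-rank statistic or the integrated quantile loss of GCQRF is allowed.

**Assumption 2 (Leaves).** The leaves are axis-parallel rectangles, each containing at least one point. Either every leaf has at most $k$ points, or every leaf has at most $k$ uncensored points and $\inf_x\Pr(\delta=1\mid X=x)>0$.

An observation affects a tree directly, through the leaf, and indirectly, through the splits. For a scalar prediction the two effects might cancel. For a curve they cannot cancel everywhere, because $h$ can put mass on a short interval only if a nearby response falls in it.

**Theorem 1 (Nondegeneracy of the First Order Projection).** Under Assumptions 1 and 2, for every leaf kernel, every $x$ and every $\epsilon>0$,
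$$\theta\big(\{w: s\zeta_1(w,w)\le\epsilon^2\}\big)\le C\ell^p\epsilon+2s^{-2}.$$
The constant does not depend on $x$ or on the splitting rule.

For comparison, $s\zeta_1(w,w)\le1$ always. For $1\le l<m$, define the contrasts $D_l=m^{-1/2}\sum_j e_{lj}\widehat H_j$.

**Theorem 2 (Gaussian Approximation).** Suppose that Assumptions 1 and 2 hold and that $M\ge(\log n)^{10p+11}$. For every leaf kernel and every $x$, on an enlarged probability space there are independent copies $G_0,\dots,G_{m-1}$ of $G$ such that
$$\|\widehat H-\theta-G_0\|+\sum_{l=1}^{m-1}\|D_l-G_l\|=O_P(r_n). \tag{5}$$
Moreover, the following hold.

(a) There are sets $E_n$ with $\theta(E_n)=O(1/\ell)$ such that, for any $w_n\notin E_n$,
$$\frac{\widehat H(w_n)-\theta(w_n)}{\{\operatorname{Var}G(w_n)\}^{1/2}}\rightsquigarrow N(0,1).$$

(b) If $m\ge2$ and $\mathcal T$ is an interval with $\theta(\mathcal T)\ge c/\ell$, then
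$$\Pr\Big\{\sup_{\mathcal T}|\widehat H-\theta|\le\max_{1\le l<m}\sup_{\mathcal T}|D_l|\Big\}\to1-\frac1m .$$

The coupling (5) uses standard tools. Its force comes from Theorem 1, which shows that the error is negligible relative to $G$.

The condition in (b) holds for equal weights with $\mathcal T=\mathbb R$. It also holds for the Nelson–Aalen kernel with $\mathcal T=(0,\infty)$ when every leaf contains an event, because by Lemma 1 leaves have $O(\ell)$ points with probability tending to one.

### 4.2 Bias under Cyclic Splitting Rules

From now on we use equal weights and study $b(x)=\sup_w|\theta(w|x)-H(w|x)|$.

**Assumption 3 (Smoothness).** Each $H(\cdot|x)$ is continuous, and $|H(w|x)-H(w|x')|\le L\|x-x'\|$ for all $w,x,x'$.

The next assumption makes the cells shrink. It holds under the balance and random-split conditions of Wager and Athey (2018), and it also permits occasional unbalanced cuts. Define the *balance* of a split by $\beta(\chi)=\min(n_{A_1},n_{A_2})/n_A$.

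**Assumption 4 (Tree Growth).** A node is split, in the sense of Section 2, if and only if it has more than $k$ points. There are constants $\pi_0>0$ and $K\ge2$ with the following property. Given the subsample and the splits above a node, each feature is used at that node with probability at least $\pi_0$, and $\Pr\{\beta(\chi)\le\alpha\}\le K\alpha$ for all $\alpha>0$.

The following assumption takes the place of honesty.

**Assumption 5 (Cyclic Splitting with Bounded Choice).** For some fixed $\eta\in(0,1]$, each node $A$ with $k<n_A\le s^\eta$ draws its split from a distribution $P_A(\chi|\mathfrak o)$, using randomness independent of everything else. This distribution may depend on $A$ and on the features. It depends on the responses only through the cyclic order $\mathfrak o$ of those in $A$. Furthermore, $\nu_A(\chi)=\max_{\mathfrak o}P_A(\chi|\mathfrak o)$ satisfies
$$\sum_{\chi:\,\beta(\chi)\le\alpha}\nu_A(\chi)\le K\alpha\qquad\text{for all }\alpha>0. \tag{6}$$

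In particular, $\nu_A$ has total mass at most $K$. The logarithm of this mass is the maximal leakage from the responses to the split (Issa et al., 2020).

Algorithm 1 has $\nu_A(\chi)\le K_0/\{p(n_A-1)\}$, and at most $2p\alpha n_A$ splits have balance at most $\alpha$. It therefore satisfies Assumptions 4 and 5 with $\eta=1$, $K=4K_0$ and $\pi_0=p^{-K_0}$.

Watson's statistic is only one option. Any rank criterion becomes cyclic if ranks are counted around the circle from a uniformly chosen observation of the node. When $\eta<1$, larger nodes may use any rule that satisfies Assumption 4.

**Theorem 3 (Bias without Honesty).** Under Assumptions 1 and 3–5, there is a constant $\kappa>0$ such that
$$\int b(x)\,P_X(dx)\le Cs^{-\kappa}.$$

To see the idea, suppose that the responses in a fixed cell are identically distributed. After a probability transform they are uniform on the circle. A common rotation leaves the subtree unchanged, so its prediction is exactly unbiased.

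The difficulty is that the cell was itself selected using these responses. We therefore bound a high moment, of order $q$, of the Fourier coefficients of the subtree's integrated prediction, and take a union bound over cells. Choosing a split can multiply this moment by $K$. Adding the contributions of two balanced children, whose phases are independent and uniform, gains a factor of order $q^{-1/2}$ over the triangle inequality. For large $q$ the gain wins, whatever $K$ is. A sign symmetry would gain only a factor $1/2$. The role of a continuous symmetry here is reminiscent of the theorem of Mermin and Wagner (1966).

**Proposition 1 (Ranks Are Not Enough).** If "cyclic order" is replaced by "ranking" in Assumption 5, then $\int b\,dP_X$ need not tend to zero, even when $W$ is independent of $X$.

### 4.3 Asymptotics of the Quantile Process

**Assumption 6 (Censoring).** $T$ and $T^c$ are independent given $X$. For almost every $x$, there is $u>Q(\tau_U|x)$ with $\Pr(Y\ge u\mid X=x)>0$, and $T$ has a conditional hazard $\lambda(\cdot|x)$ that is positive and Lipschitz on a neighborhood of $[Q(\tau_L|x),Q(\tau_U|x)]$.

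Let $\mathrm{cov}_n(x)$ be the probability that $|\widehat Q(\tau)-Q(\tau|x)|\le\widehat c$ for all $\tau\in[\tau_L,\tau_U]$.

**Theorem 4 (Simultaneous Bands for the True Quantile Process).** Suppose that Assumptions 1 and 3–6 hold, that $m\ge2$, and that
$$(\log n)^{10p+11}\le M\le s^\kappa, \tag{7}$$
with $\kappa$ from Theorem 3. Then
$$\int\Big|\mathrm{cov}_n(x)-\Big(1-\frac1m\Big)\Big|\,P_X(dx)\to0. \tag{8}$$
More precisely, there are sets $\mathcal X_n$ with $P_X(\mathcal X_n^c)=O(s^{-2\kappa/5})$ such that the following hold for almost every $x$, as $n\to\infty$ through the values for which $x\in\mathcal X_n$.

(a) There are centered Gaussian processes $\mathbb G_n$ on $[\tau_L,\tau_U]$ and a constant $c_x>0$ with
$$\|\widehat Q-Q(\cdot|x)-\mathbb G_n\|=O_P(r_n),\qquad \sigma_n:=\sup_\tau\{\operatorname{Var}\mathbb G_n(\tau)\}^{1/2}\ge c_xM^{-1/2}\ell^{-p}.$$
In particular, $r_n=o(\sigma_n)$.

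(b) $\mathrm{cov}_n(x)\to1-1/m$ and $\widehat c=O_P(M^{-1/2})$.

Condition (7) holds whenever
$$n^{1/(1+\kappa)}\le s\le n/(\log n)^{10p+11}\qquad\text{and}\qquad B\ge(\log n)^{10p+11}.$$
Thus either the sampling error or the Monte Carlo error may dominate. The upper limit on $s$ is optimal up to logarithms: for $p=k=1$ the nearest neighbor of $x$ has expected weight $s/n$ given the data, so consistency requires $s/n\to0$.

Using the $i$th largest contrast norm in place of the largest gives coverage $1-i/m$, by the same proof.

## 5 Discussions

The two roles of honesty turn out to be different in nature. For a distribution-valued prediction, the variance bound requires no restriction on the splits. The bias bound does require one, but cyclic invariance with bounded choice suffices, and no response has to be withheld.

The results have limits. The dimension and leaf size are fixed, and Theorem 2 covers the splits of GCQRF but not its averaging of leaf quantiles. Theorem 4 excludes a vanishing set of test points. The exponent $\kappa$ from our proof is very small and the logarithmic powers are large, so we make no claim about finite-sample coverage or about accuracy relative to honest forests. Criterion (1) also reacts to features that affect only the censoring. Finally, we do not know whether Theorem 3 holds when Watson's statistic is maximized over all cuts in small nodes.

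## Supplement Material

### S.1 Proof of Theorem 1

By Lemma 1 and Assumption 2, there is $C_1$ such that $R(x)\subset\mathcal C:=\mathcal C(x,C_1\ell/s)$ outside an event $\mathcal B$ of probability at most $s^{-2}$. For an interval $I$, put
$$N(I)=\#\{i\le s:X_i\in\mathcal C,\ W_i\in I\},\qquad \mu(I)=EN(I),\qquad \rho(I)=E\{h(I)1_{\mathcal B}\}.$$
The measures $\mu$ and $\theta$ have no atoms, $\mu(\mathbb R)\le C\ell^p$, and $\rho(\mathbb R)\le s^{-2}$.

Outside $\mathcal B$, $h(I)>0$ implies $N(I)\ge1$. Hence $E\{h(I)N(I)\}\ge\theta(I)-\rho(I)$. Since $N(I)$ is a sum over observations,
$$\operatorname{Cov}\{h(I),N(I)\}=sE\big[g(Z;I)1\{X\in\mathcal C,W\in I\}\big].$$
The Cauchy–Schwarz inequality now gives
$$\{1-\mu(I)\}\theta(I)-\rho(I)\le\mu(I)^{1/2}\{sE\,g(Z;I)^2\}^{1/2}. \tag{9}$$

Cut the line into at most $C\ell^p$ intervals $I_j$ with $\mu(I_j)\le1/2$, and let $S=\{w:s\zeta_1(w,w)\le\epsilon^2\}$. If $w<w'$ both lie in $S\cap I_j$, then $I=(w,w']$ satisfies $\{sE\,g(Z;I)^2\}^{1/2}\le2\epsilon$. So (9) gives $\theta(I)\le3\epsilon+2\rho(I_j)$. As $\theta$ has no atoms, the same bound holds for $\theta(S\cap I_j)$. Summing over $j$ proves the theorem. ∎

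### S.2 Proof of Theorem 2

We use four known facts.

- **(F1)** A complete U-statistic of degree $s$ with kernel in $[0,1]$ has variance at most $s/n$. Its difference from its Hájek projection has second moment at most $(s/n)^2$ (Wager and Athey, 2018, Lemma 7). It satisfies Bernstein's inequality for an average of $\lfloor n/s\rfloor$ independent copies of the kernel (Hoeffding, 1963, Section 5).
- **(F2)** Take $N$ i.i.d. centered vectors in $\mathbb R^J$ of Euclidean norm at most $a$. Their sum divided by $\sqrt N$ is within $5\sqrt J\,a(1+\log N)/\sqrt N$, in quadratic Wasserstein distance, of the centered Gaussian law with the same covariance (Zhai, 2018, Theorem 1.1).
- **(F3)** Positive semidefinite matrices satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2\le\|\Sigma_1-\Sigma_2\|_{\rm tr}$ (Powers and Størmer, 1970).
- **(F4)** If all coordinates of a centered Gaussian vector in $\mathbb R^J$ have standard deviation at least $\underline\sigma$, their maximum lies in a given interval of length $t$ with probability at most $t(\sqrt{2\log J}+2)/\underline\sigma$. This is Nazarov's inequality (Chernozhukov et al., 2017).

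Put $J=\lceil M^{1/5}\rceil$. Since $\ell\le\log n\le M^{1/(10p+11)}$,
$$r_n\log M=o(M^{-1/2}\ell^{-p-1}). \tag{10}$$

**Lemma 2.** For each $n$, let $\xi_0,\dots,\xi_{m-1}$ be i.i.d. centered Gaussian processes, and let $\sigma$ be the supremum of their pointwise standard deviations. Suppose that $r_n\log M=o(\sigma)$. Suppose also that the maximum of $|\xi_0|$ over some nonrandom set of at most $M$ indices equals $\|\xi_0\|+O_P(r_n)$. If $S_l=\|\xi_l\|+O_P(r_n)$, then the $S_l$ are distinct with probability tending to one, and the rank of $S_0$ is asymptotically uniform.

*Proof.* Add to the set an index with standard deviation at least $\sigma/2$, and let $S_l'$ be the maximum of $|\xi_l|$ over the enlarged set. Fix $a\in(0,1)$. Then $\Pr(S_0'\le a\sigma)\le2a$.

The coordinates with standard deviation below $a\sigma/(2\sqrt{\log M})$ are all at most $a\sigma$ in absolute value, except with probability $O(1/M)$. Apply (F4) to the remaining coordinates and their negatives. This gives
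$$\sup_y\Pr(|S'_0-y|\le t)\le2a+O(1/M)+\frac{Ct\log M}{a\sigma}.$$
Since $a$ is arbitrary and the $S_l'$ are independent, $\min_{l\ne l'}|S'_l-S'_{l'}|/r_n\to\infty$ in probability. So, with probability tending to one, the $S_l$ have the same ranks as the i.i.d. variables $S'_l$. ∎

We first prove (5) for $m=1$.

*Step 1: increments.* Let $\widetilde H$ be the conditional mean of $\widehat H$ given the data. It is a complete U-statistic. Given the data, $\widehat H(I)$ is an average of $B$ i.i.d. variables in $[0,1]$ with mean $\widetilde H(I)$. Two applications of Bernstein's inequality show that, with probability at least $1-4M^{-3}$,
$$|\widehat H(I)-\theta(I)|\le C\Big\{\sqrt{\frac{\theta(I)\log M}{M}}+\frac{\log M}{M}\Big\}. \tag{11}$$
Take a union bound over intervals whose endpoints lie on a grid dividing $\theta$ into $\lceil M\rceil$ equal parts. By monotonicity, (11) then holds for all intervals simultaneously, with a larger $C$ and probability $1-O(1/M)$.

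By (3) and Dudley's entropy bound, $G$ has continuous paths on $[-\infty,\infty]$ and
$$E\sup_{\theta(I)\le t}|G(I)|\le C\sqrt{t\log(2/t)/M},\qquad 0<t\le1. \tag{12}$$
Thus both $\widehat H-\theta$ and $G$ have increments $O_P(r_n)$, uniformly over intervals of $\theta$-mass $O(1/J)$. It suffices to couple them on $J$ points that divide $\theta$ into equal parts.

*Step 2: coupling on the grid.* Regard all functions as vectors in $\mathbb R^J$, and measure errors in root mean square Euclidean norm. By (F1), $\widetilde H-\theta$ is within $\sqrt J/M$ of $(s/n)\sum_{i\le n}g(Z_i;\cdot)$. By (F2) with $a=\sqrt J$, this sum can be coupled with $G'\sim N(0,s^2\zeta_1/n)$ with error at most $5J(1+\log n)/M$.

Given the data, $\widehat H-\widetilde H$ is an average of $B$ i.i.d. centered vectors of norm at most $\sqrt J$. Call their conditional covariance $\widehat\zeta$. By (F2), the conditional law of this average is within $5J(1+\log B)/B$ of $N(0,\widehat\zeta/B)$.

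Each entry of $\widehat\zeta$ is a complete U-statistic minus a product of two others, all with kernels in $[0,1]$. So (F1) gives
$$E\|\widehat\zeta-\zeta_s\|_{\rm tr}\le\sqrt J\,E\|\widehat\zeta-\zeta_s\|_F\le3J^{3/2}M^{-1/2}.$$
By (F3), replacing $N(0,\widehat\zeta/B)$ by $N(0,\zeta_s/B)$ costs at most $CJ^{3/4}M^{-3/4}$.

Carry out this second coupling conditionally on the data and independently of $G'$. The resulting vector $G''$ has conditional law $N(0,\zeta_s/B)$, so it is independent of $G'$. Hence $G'+G''$ has the law of $G$ on the grid. All the errors above are $O(M^{-3/5})$. Extending $G'+G''$ to a process by its conditional law given the grid values proves (5) for $m=1$.

*Step 3: blocks.* Apply Steps 1 and 2 independently in each block, with $n/m$ and $B/m$ in place of $n$ and $B$. This gives $\widehat H_j-\theta=\sqrt m\,G^{(j)}+O_P(r_n)$ uniformly, for independent copies $G^{(j)}$ of $G$. By orthogonality, the processes $G_l=\sum_je_{lj}G^{(j)}$ are again independent copies, and (5) follows.

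*Step 4: consequences.* For (a), take $E_n=\{w:s\zeta_1(w,w)\le\ell^{-2p-2}\}$ and combine Theorem 1 with (3), (5) and (10).

For (b), Theorem 1 supplies $w\in\mathcal T$ with $s\zeta_1(w,w)\ge c\ell^{-2p-2}$. By (3), (10) and (12), Lemma 2 applies to the $G_l$ restricted to $\mathcal T$. The band fails exactly when $\sup_{\mathcal T}|\widehat H-\theta|$ exceeds the other $m-1$ suprema. This has limiting probability $1/m$. ∎

### S.3 Proof of Theorem 3

We first quantify the gain from adding two variables with independent uniform phases.

**Lemma 3.** For each $\alpha\in(0,1/2]$ there are numbers $\varepsilon(q,\alpha)$, tending to zero as $q\to\infty$, with the following property. Let $q\ge2$, and let $\xi_1,\xi_2$ be independent complex variables with rotation invariant laws. If $E|\xi_i|^q\le b_i^q$ and $b_i\ge\alpha(b_1+b_2)>0$ for $i=1,2$, then
$$E|\xi_1+\xi_2|^q\le\varepsilon(q,\alpha)(b_1+b_2)^q .$$

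*Proof.* Put $t_i=b_i/(b_1+b_2)\in[\alpha,1-\alpha]$. After conditioning on $|\xi_1|$ and $|\xi_2|$, it suffices to show that, for $y_1,y_2\ge0$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}|y_1+y_2e^{\mathrm i\vartheta}|^q\,d\vartheta\le\varepsilon(q,\alpha)\sum_{i=1}^2t_i(y_i/t_i)^q .$$
By homogeneity assume $y_1+y_2=1$. The left side is then at most one, and the sum on the right is at least one by Jensen's inequality.

If both $y_i\ge\alpha/2$, then
$$|y_1+y_2e^{\mathrm i\vartheta}|^2=1-4y_1y_2\sin^2(\vartheta/2)\le\exp(-\alpha\vartheta^2/\pi^2),$$
so the left side is at most $\{\pi/(2q\alpha)\}^{1/2}$. Otherwise some $y_i\ge1-\alpha/2$, and the sum is at least $\alpha\{(1-\alpha/2)/(1-\alpha)\}^q$. We may therefore take
$$\varepsilon(q,\alpha)=\max\Big\{\sqrt{\frac{\pi}{2q\alpha}},\ \frac1\alpha\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^q\Big\}.\qquad ∎$$

For $k<s_0<\sqrt s$, let $A^*(x)$ be the first node on the path to $x$ with at most $s_0$ points. These *frontier cells* partition $(0,1]^p$.

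**Lemma 4.** Under Assumptions 1 and 4, there is $c_1\in(0,1/8]$ such that, uniformly in $x$ and $s_0$,
$$E\operatorname{diam}A^*(x)\le Cs^{-c_1},\qquad \Pr\{n_{A^*(x)}\le\sqrt{s_0}\}\le4K^2\ell/\sqrt{s_0}.$$

*Proof.* Let $R_0\supset R_1\supset\cdots$ be the path to $x$, held constant after the leaf is reached. By Assumption 4, the conditional mean of $(n_{R_j}/n_{R_{j+1}})^{1/2}$ is at most $1+\int_1^\infty Ky^{-2}dy=1+K$. With $d=\lfloor\ell/\{8\log(1+K)\}\rfloor$, Markov's inequality gives
$$\Pr(n_{R_d}<\sqrt s)\le s^{-1/4}(1+K)^d\le s^{-1/8}.$$

Fix a feature. With conditional probability at least $\pi_0/2$, a split uses this feature and has balance above $\pi_0/(2K)$. Suppose that $\mathcal E$ holds and that the node has at least $\sqrt s$ points. By (4) and the density bounds, each child of such a split receives at least a fixed fraction $c$ of the side being cut.

Consequently the corresponding side length of $R_d$, multiplied by the indicator of $\mathcal E\cap\{n_{R_d}\ge\sqrt s\}$, has mean at most $(1-c\pi_0/2)^d$. On that event $A^*(x)\subset R_d$. Summing over the features proves the first claim.

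Each split lowers $\log n_{R_j}$ by at least its balance, whose conditional mean is at least $1/(4K)$. So the expected number of splits on the path is at most $4K\ell$. A node with more than $s_0$ points has a child with at most $\sqrt{s_0}$ points with conditional probability at most $K/\sqrt{s_0}$. This proves the second claim. ∎

Set $\eta'=\min(\eta,c_1/8)$, $s_0=s^{\eta'}$ and $\gamma=2(4p+1)/\eta'$.

*Step 1: a surrogate tree.* Put $U_i=H(W_i|X_i)$. These variables are i.i.d. uniform and independent of the features.

Call a rectangle $A$ *admissible* if $1\le n_A\le s_0$ and each of its faces lies at 0, at 1, or at the midpoint of two subsample values of that feature. The family of admissible rectangles is determined by the features and has at most $s^{4p}$ members. It contains the frontier cells, and it is closed under splitting.

Attach an independent random seed to each admissible rectangle. By Assumption 5, we may suppose that the actual subtree below a frontier cell is generated from that cell's seed. For *every* admissible $A$, grow a surrogate subtree from $A$ with the seed of $A$ and the same rule, using the $U_i$ in place of the $W_i$. Let $R_A(x)$ be its leaf containing $x\in A$.

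For an integer $j\ge1$ and a nonrandom measurable complex function $f$ with $|f|\le1$, define
$$\Phi_A=\int_A f(x)\,\frac1{n_{R_A(x)}}\sum_{X_i\in R_A(x)}e^{2\pi\mathrm i jU_i}\,P_X(dx).$$

*Step 2: a moment bound.* Condition on features for which $\mathcal E$ holds, and write $E_X$ for the conditional expectation. Adding a constant $a$ modulo one to all $U_i$ in $A$ preserves their joint law and the cyclic order of every subset. It therefore leaves the surrogate subtree unchanged and multiplies $\Phi_A$ by $e^{2\pi\mathrm i ja}$. So $\Phi_A$ has a rotation invariant law. For disjoint rectangles, these variables are independent.

Let $\alpha=2^{-\gamma-1}/K$, and choose $q>\gamma$ with $\varepsilon(q,\alpha)\le\alpha$. Put $V=2(k+C_0\ell)/s$. We claim that every admissible $A$ satisfies
$$E_X|\Phi_A|^q\le V^qn_A^{q-\gamma}. \tag{13}$$

We use induction on $n_A$. If $n_A\le k$, then $|\Phi_A|\le P_X(A)\le V$ by (4).

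Otherwise, given the $U_i$, the first split equals $\chi$ with probability at most $\nu_A(\chi)$. Given also that split, the two subtrees are independent and are distributed as the surrogate subtrees of $A_1(\chi)$ and $A_2(\chi)$. Since $\nu_A$ does not depend on the $U_i$,
$$E_X|\Phi_A|^q\le\sum_\chi\nu_A(\chi)\,E_X|\Phi_{A_1(\chi)}+\Phi_{A_2(\chi)}|^q. \tag{14}$$
The expectations on the right are not conditioned on $\chi$ having been selected. Their two summands are therefore independent and rotation invariant.

Fix $\chi$ and put $b_i=Vn_{A_i}^{1-\gamma/q}$. Because $0<1-\gamma/q<1$,
$$(b_1+b_2)^q\le2^\gamma V^qn_A^{q-\gamma},\qquad \frac{\min(b_1,b_2)}{b_1+b_2}\ge\beta(\chi).$$
Use the induction hypothesis in (14), together with Minkowski's inequality when $\beta(\chi)\le\alpha$ and Lemma 3 otherwise. By (6),
$$E_X|\Phi_A|^q\le2^\gamma\{K\alpha+K\varepsilon(q,\alpha)\}V^qn_A^{q-\gamma}\le V^qn_A^{q-\gamma}.$$
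This proves (13).

*Step 3: the selection of frontier cells.* Let $\Xi$ be the maximum of $|\Phi_A|/(Vn_A^{1-\gamma/q})$ over all admissible $A$. By (13), $E_X\Xi\le s^{4p/q}$ on $\mathcal E$. However the frontier was chosen, its cells with more than $\sqrt{s_0}$ points satisfy
$$\sum|\Phi_A|\le\Xi\,V s\,s_0^{-\gamma/(2q)}\le C\ell\,\Xi\,s^{-(4p+1)/q}.$$
For the other frontier cells, and on $\mathcal E^c$, use $|\Phi_A|\le P_X(A)$. Lemma 4 then gives
$$E\Big|\sum_{A\text{ frontier}}\Phi_A\Big|\le C\ell\,(s^{-1/q}+s^{-\eta'/2}), \tag{15}$$
uniformly in $j$ and $f$.

Let $\psi_x$ be the unconditional mean of the empirical distribution of the $U_i$ in the surrogate leaf $R_{A^*(x)}(x)$. Write $\widehat\psi_x(j)=\int e^{2\pi\mathrm i jv}\psi_x(dv)$. The sum in (15) has mean $\int f(x)\widehat\psi_x(j)P_X(dx)$. Choose the nonrandom function $f$ so that $f(x)\widehat\psi_x(j)=|\widehat\psi_x(j)|$. Then the right side of (15) bounds $\int|\widehat\psi_x(j)|P_X(dx)$ for every $j\ge1$.

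The inequality of Erdős and Turán (1948) states that
$$\operatorname{disc}(\psi_x):=\sup_{0\le v\le1}|\psi_x([0,v])-v|\le C\Big\{\frac1s+\sum_{j=1}^s\frac{|\widehat\psi_x(j)|}{j}\Big\}.$$
Consequently,
$$\int\operatorname{disc}(\psi_x)\,P_X(dx)\le C\ell^2(s^{-1/q}+s^{-\eta'/2}). \tag{16}$$

*Step 4: return to the actual tree.* Fix $x$ and put $\Delta=s^{-c_1/2}$. By Lemma 4, $\operatorname{diam}A^*(x)\le\Delta$ except with probability $Cs^{-c_1/2}$. On $\mathcal E$, the cell $A^*(x)$ lies in $\mathcal C(x,Cs_0/s)$. By Lemma 1, the expected number of pairs of points in this set with $|U_i-U_{i'}|\le2L\Delta$ is at most $Cs_0^2\ell^{2p}\Delta\le C\ell^{2p}s^{-c_1/4}$.

Thus, outside an event of probability $C\ell^{2p}s^{-c_1/4}$, the $U_i$ in $A^*(x)$ are more than $2L\Delta$ apart and satisfy $|U_i-H(W_i|x)|\le L\Delta$. The $U_i$ and the $W_i$ in that cell then have the same ranking, so the actual and surrogate leaves of $x$ coincide. For points of this leaf and every $w$,
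$$1\{U_i<H(w|x)-L\Delta\}\le1\{W_i\le w\}\le1\{U_i\le H(w|x)+L\Delta\}.$$
Averaging over the leaf and taking expectations gives
$$b(x)\le\operatorname{disc}(\psi_x)+L\Delta+C\ell^{2p}s^{-c_1/4}.$$
Together with (16), this proves the theorem for any positive $\kappa<\min(1/q,\eta'/2)$. ∎

### S.4 Proof of Proposition 1

Take $p=1$, $k=2$ and $s=3\cdot2^j$, with $X$ uniform and independent of $W$. Split every node with more than three points into halves of equal count. A node with three points has two possible splits.

Define the *share* of an observation as the length of its leaf divided by the number of points in that leaf. The shares sum to one. In each three-point node, choose the split that gives the larger share to the observation with the smallest response. This rule uses the responses only through their ranks, and it satisfies Assumption 4 and (6) with $K=6$.

Let $v_i,v_i'$ be the shares of observation $i$ under the two splits of its node. Given the features, the position of the smallest response in a node is uniform and independent of its value. So the expected total share of the node minima is
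$$\frac13\sum_iE\max(v_i,v_i')=\frac13+\frac16\sum_iE|v_i-v_i'|.$$
For the middle point of an interior node, $|v_i-v_i'|=|S_1+S_2-S_3-S_4|/4$, where the $S$'s are four consecutive uniform spacings. Its mean is a positive constant divided by $s+1$. The expected total share of the minima is therefore at least $1/3+c$, and
$$\int\theta(w|x)\,dx\ge(\tfrac13+c)\big[1-\{1-H(w)\}^3\big].$$
For a fixed $w$ with $H(w)$ small and positive, the right side exceeds $H(w)$ by a constant. ∎

### S.5 Proof of Theorem 4

Put $\mathcal X_n=\{x:b(x)\le M^{-3/5}\}$. Theorem 3, Markov's inequality and (7) give $P_X(\mathcal X_n^c)\le Cs^{-2\kappa/5}$. Once (b) is proved, (8) follows by dominated convergence.

Fix $x$ as in Assumption 6, consider only $n$ with $x\in\mathcal X_n$, and drop $x$ from the notation. Constants may now depend on $x$. Assumption 4 implies Assumption 2, so Sections S.1 and S.2 apply.

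By conditional independence, $\Lambda=\Lambda_H$ is the cumulative hazard of $T$ on $[0,u]$. It is continuous, so $\Lambda\{Q(\tau)\}=-\log(1-\tau)$. Write $\mathcal T=[Q(\tau_L),Q(\tau_U)]$ and $\epsilon_n=\sqrt{\log M/M}$.

*Step 1: linearization.* Let $F$ be $\widehat H$ or one of the $\widehat H_j$, and put $f=F-H$. Apply (11) in each block and use $b(x)\le M^{-3/5}$. With probability tending to one,
$$\sup_I|f(I)|\le C\epsilon_n,\qquad\sup_{H(I)\le1/J}|f(I)|\le Cr_n, \tag{17}$$
where $I$ ranges over intervals. We work on this event. Define
$$\mathcal Lf(t)=\int_{(0,t]}\frac{df-\bar f\,d\Lambda}{\bar H}\quad(t\le u),\qquad \Gamma f(\tau)=-\frac{\mathcal Lf\{Q(\tau)\}}{\lambda\{Q(\tau)\}} .$$
The function $1/\bar H$ is continuous, monotone and bounded on $[0,u]$. Integration by parts therefore extends $\mathcal L$ and $\Gamma$ to linear maps on càdlàg functions that are bounded in the supremum norm.

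Since $dH=\bar H\,d\Lambda$ on $(0,u]$,
$$\Lambda_F(t)-\Lambda(t)-\mathcal Lf(t)=\int_{(0,t]}\varphi\,(df-\bar f\,d\Lambda),\qquad\varphi=-\frac{\bar f}{\bar F\bar H}=O(\epsilon_n).$$
The part involving $d\Lambda$ is $O(\epsilon_n^2)$.

For the other part, cut $(0,t]$ into at most $J$ intervals, on each of which $\bar H$ falls by at most $1/J$. By (17), $\varphi$ oscillates by $O(r_n+\epsilon_n/J)=O(r_n)$ on each. As $f$ has total variation at most two, replacing $\varphi$ by one of its values on each interval changes $\int\varphi\,df$ by $O(r_n)$. The resulting sum is $O(J\epsilon_nr_n)=o(r_n)$. Hence, uniformly on $[0,u]$,
$$\Lambda_F-\Lambda=\mathcal Lf+O(r_n).$$

Let $t_0=Q(\tau)$ and $t=t_0+O(\epsilon_n)$. The interval between them has $H$-mass $O(\epsilon_n)$, which is at most $1/J$. So (17) and integration by parts give $\mathcal Lf(t)-\mathcal Lf(t_0)=O(r_n)$. Since $\lambda$ is Lipschitz,
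$$\Lambda_F(t)+\log(1-\tau)=\lambda(t_0)(t-t_0)+\mathcal Lf(t_0)+O(r_n).$$
For large enough $C$, the right side is negative at $t=t_0+\Gamma f(\tau)-Cr_n$ and positive at $t=t_0+\Gamma f(\tau)+Cr_n$. Monotonicity of $\Lambda_F$ gives $\|Q_F-Q-\Gamma f\|=O(r_n)$.

Now use (5), the bound $b(x)\le r_n$, and $\sum_je_{lj}=0$ for $l\ge1$. We obtain
$$\|\widehat Q-Q-\Gamma G_0\|+\sum_{l=1}^{m-1}\Big\|m^{-1/2}\sum_je_{lj}\widehat Q_j-\Gamma G_l\Big\|=O_P(r_n). \tag{18}$$
Take $\mathbb G_n=\Gamma G_0$.

*Step 2: nondegeneracy.* Let $\mu$ and $\rho$ be as in Section S.1, and put $\mu_0=\bar H(u)^2/64$. Cut $\mathcal T$ into at most $C\ell^p$ intervals of $\mu$-mass at most $\mu_0$. Since $H(\mathcal T)>0$, one of them, say $I$, has $H(I)\ge c\ell^{-p}$.

Both $b(x)$ and $\rho(I)$ are $o(\ell^{-p})$, so the left side of (9) is at least $H(I)/4$. Writing sd for standard deviation, (3) and (9) give
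$$\operatorname{sd}G(I)\ge\frac{H(I)}{4\sqrt{\mu_0M}}=\frac{2H(I)}{\bar H(u)\sqrt M}.$$

The definition of $\mathcal L$ can be inverted:
$$G(I)=\int_I\bar H\,d(\mathcal LG)+\int_I\bar G\,d\Lambda .$$
Here the first integral is defined by parts. The identity is immediate for functions of bounded variation, and it extends to continuous functions by uniform approximation.

The first term has standard deviation at most $3\sup_{t\in\mathcal T}\operatorname{sd}\mathcal LG(t)$. By (3), the second has standard deviation at most $\Lambda(I)/\sqrt M\le H(I)/\{\bar H(u)\sqrt M\}$. Therefore
$$\sup_{t\in\mathcal T}\operatorname{sd}\mathcal LG(t)\ge\frac{H(I)}{3\bar H(u)\sqrt M}\ge cM^{-1/2}\ell^{-p}.$$
The function $Q$ maps $[\tau_L,\tau_U]$ onto $\mathcal T$, and $\lambda$ is bounded there. Together with (10), this proves (a).

*Step 3: coverage.* By (12), $\|G\|=O_P(M^{-1/2})$. With (18), this gives $\widehat c=O_P(M^{-1/2})$.

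Subintervals of $\mathcal T$ of length $1/J$ have $\theta$-mass $O(1/J)$. By (12) and integration by parts, $\mathcal LG/\lambda$ oscillates over them by $O_P(r_n+\|G\|/J)=O_P(r_n)$, uniformly. So $\|\Gamma G\|$ is within $O_P(r_n)$ of a maximum over $O(J)$ nonrandom indices.

By Step 2 and (10), Lemma 2 applies to $\xi_l=\Gamma G_l$. By (18), the probability that $\|\widehat Q-Q\|$ exceeds all $m-1$ contrast norms tends to $1/m$. This proves (b). ∎
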